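\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ds}{\mathbf{D}^{(s)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Collinearity in\\ Cellwise Robust Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately a sparse Gaussian precision matrix can be estimated when an adversary may alter a small fraction $\eps$ of the cells of each variable. The $m$ variables have variance at most one, the precision matrix is bounded by $I/\phi$, and the degrees of its graph are at most a fixed $d\ge3$. For $\phi\lesssim\eps^2$ and $m\gtrsim\eps^{-2}$, we show that the smallest maximum bias of a consistent estimator, in symmetrized Bregman divergence per variable, is $\eps^2\phi^{-1/2}$ up to a factor of order $\log(1/\eps)$. Without consistency, the optimal order in $\phi$ at fixed $\eps$ drops to $\phi^{-1/4}$. The lower bounds come from a graph of degree three on which changing a few cells reverses the sign of a whole block of variables. They limit every possible improvement of the error bound for indirect Gaussian graph learning under such contamination.
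\end{abstract}

\section{Introduction}

Data used for learning dependency graphs often contain outlying cells scattered over most of the rows \citep{alqallaf}. The indirect Gaussian graph learning (iGGL) of \citet{she} handles them by coupling robust marginal losses through a precision matrix $W\preceq I/\phi$, and its simulations show good graph recovery with up to 20\% of the cells replaced. The accompanying theory uses the symmetrized Bregman divergence of $-\log\det$. Up to a trace term and a constant, the error of every fixed point is bounded by $K^2\lambda_0^2J^*$, where $J^*$ is the sparsity, $\lambda_0$ the effective noise level and $K$ a regularity constant. That constant can be of order $1/\phi$, although the divergence is invariant under linear changes of variables. It is natural to ask how much of the dependence on $\phi$ a better loss, or a different method, could remove.

Most theory for cellwise robust graph learning concerns plugging robust pairwise covariances into a Gaussian procedure \citep{ollerer,tarr,loh}. \citet{loh} obtained the entrywise rate $\eps+\{(\log m)/n\}^{1/2}$ for the covariance matrix, and their bounds for its inverse carry constants that depend on its conditioning. The high breakdown point shown by \citet{ollerer} keeps the eigenvalues of the estimate bounded, but does not control its relative error. On clean data, the graph can be recovered regardless of conditioning \citep{misra}, and \citet{soloff} studied the same divergence under sign constraints.

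There are also negative results. \citet{raymaekers} observed that one cell per row suffices to move a data set onto a hyperplane, which limits unstructured covariance estimation to a contamination level of about $1/m$. Under a degree bound, however, a linear relation among many variables cannot be imposed directly. \citet{liu} introduced the coupling distance for cellwise corruption that we use, and derived bounds for mean estimation. To our knowledge, the optimal dependence on conditioning for sparse precision matrices has not been determined.

We show that, for bounded degrees, small $\eps$, $\phi\lesssim\eps^2$ and $m\gtrsim\eps^{-2}$, the best bias per variable of a consistent estimator is $\eps^2\phi^{-1/2}$, up to one logarithm. Such estimators can therefore tolerate a contamination level of about $\phi^{1/4}$ and no more, while methods based on pairwise margins tolerate at most the order $\phi$. Perhaps surprisingly, consistency is expensive: an estimator that gives it up reduces $\phi^{-1/2}$ to $\phi^{-1/4}$, and this exponent is optimal too.

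Section~\ref{sec:model} sets up the problem and examines two existing approaches. Section~\ref{sec:lower} presents the construction. Section~\ref{sec:theory} gives nonasymptotic upper bounds and the resulting rates, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

Throughout, $\|A\|_2$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_{\max}$ are the spectral, Frobenius, elementwise $\ell_1$ and elementwise maximum norms, and $\|A\|_\infty$ is the largest absolute row sum. We write $P_W=\cN(0,W^{-1})$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Cellwise Contamination and Bregman Error}\label{sec:model}

\subsection{The model}

As in \citet{she}, the mean is known, so we set it to zero, and the error is
\[
\Ds(W_1,W_2)=\tfrac12\langle W_2^{-1}-W_1^{-1},W_1-W_2\rangle
=\tfrac12\Tr\{W_1W_2^{-1}+W_2W_1^{-1}\}-m .
\]
A matrix has \emph{degree at most $d$} if each row has at most $d$ nonzero off-diagonal entries. For $0<\phi<1$, let
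\[
\cW_d(\phi)=\{W:\ 0\prec W\preceq I/\phi,\ \max_k(W^{-1})_{kk}\le1,\ W\text{ has degree at most }d\}.
\]
The variance bound fixes the scale, so that a small $\phi$ permits strong collinearity.

For $0\le\eps<1/2$, let $\cP_\eps(W)$ be the set of laws of random vectors $y$ that can be coupled with $x\sim P_W$ in such a way that
\[
\EP(y_k\ne x_k)\le\eps,\qquad 1\le k\le m.
\]
Both the positions and the values of the altered cells may depend on $x$. We observe $n$ independent rows $y^{(1)},\dots,y^{(n)}$ from some $F\in\cP_\eps(W^*)$.

The asymptotic \emph{maximum bias} of an estimator $\hat W=\hat W_n$ is
\[
\Bias(\hat W;\eps)=\sup_{W^*\in\cW_d(\phi)}\ \sup_{F\in\cP_\eps(W^*)}
\inf\Big\{b:\lim_{n\to\infty}\EP_F\big(\Ds(\hat W_n,W^*)>bm\big)=0\Big\}.
\]
We call $\hat W$ \emph{consistent} if $\Bias(\hat W;0)=0$, that is, if it converges to the truth on clean data.

\subsection{Penalization and pairwise margins}

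Let $m$ be even, and let $W^\circ\in\cW_1(\phi)$ describe $m/2$ independent pairs with unit variances and correlation $1-\phi$. Then $\|W^\circ\|_1=m/\phi$, $J^*=2m$ and $\Ds(W^\circ/2,W^\circ)=m/4$. At $W=W^\circ/2$, the regularity condition in Theorem~4 of \citet{she} requires
\[
\tfrac12\|W^\circ\|_1\le K\{J^*\Ds(W^\circ/2,W^\circ)\}^{1/2},
\qquad\text{so}\qquad K^2\ge\phi^{-2}/2 .
\]
If the effective noise is of order $\eps$, their bound is thus no smaller than the order $\eps^2\phi^{-2}$ per variable.

Some of this dependence belongs to the method. Call an estimator \emph{pairwise} if, under each contaminated law $F$, it converges in probability to a positive definite matrix determined by the bivariate margins of $F$. The plug-in estimators mentioned earlier are pairwise whenever they have such limits.

\begin{theorem}\label{th:existing}
(i) Whatever the marginal losses and the data, every fixed point $\hat W$ of iGGL with penalty $(n/2)\lambda\|W\|_1$, $\lambda>0$, satisfies
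\[
\Ds(\hat W,W^\circ)/m\ge\lambda/(8\phi)-1 .
\]
(ii) If $d\ge2$, $m\ge3$ and $\phi\le c\eps$, every pairwise estimator has $\Bias(\hat W;\eps)\ge c(\eps/\phi)^{1/2}$.
\end{theorem}

The theory of iGGL takes $\lambda\ge\lambda_0$. When $\lambda_0$ is of order $\eps$, both approaches therefore need $\eps=O(\phi)$ to keep the error per variable bounded.

\section{An Undetectable Reflection}\label{sec:lower}

Our main result applies to every estimator, even one that knows the graph.

\begin{theorem}\label{th:lower}
Let $0<\eps<1/2$, $\phi\le c\eps^2$ and $m\ge C\eps^{-2}$. There are $W_0,W_1\in\cW_3(\phi)$, with $W_0=QW_1Q$ for a diagonal sign matrix $Q$, and an integer $N\ge c\eps^2m$, such that
\[
P_{W_0}\in\cP_\eps(W_1)
\]
and every positive definite matrix $\hat W$ satisfies
\begin{equation}\label{eq:product}
\Big(1+\frac{\Ds(\hat W,W_0)}{N}\Big)\Big(1+\frac{\Ds(\hat W,W_1)}{N}\Big)
\ge\max\Big\{4,\ \frac{c\,\phi^{-1/2}}{\log(1/\eps)}\Big\}.
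\end{equation}
\end{theorem}

Thus, for every $n$, clean data from $W_0$ have exactly the law of suitably contaminated data from $W_1$. In the spirit of the constrained risk inequality of \citet{brown}, \eqref{eq:product} says that accuracy in the first situation must be paid for in the second. The use of overlapping neighborhoods to bound the bias is classical \citep{donoho,he}.

To describe the construction, take $r\asymp1/\eps$ and variables $z_0,\dots,z_r$ that nearly satisfy
\[
z_1+\dots+z_r=z_0\quad\text{under }W_1,
\qquad
z_1+\dots+z_r=-z_0\quad\text{under }W_0,
\]
each with residual variance about $1/T$. Altering $O(1)$ of $z_1,\dots,z_r$ on average turns one law into the other. This model has a complete graph. To lower the degree, we replace each $z_i$ by a block of near-copies tied together by strong edges. Ill-conditioned models built on graph minors were used by \citet{kelner} for lower bounds on the preconditioned lasso.

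The difficulty is that the strong edges have weight only of order $1/\phi$, while $T$ must be almost $\phi^{-1/2}$. At this strength the blocks visibly deform one another, and the deformations cannot be discarded as errors in total variation. Three features of the construction deal with them.

First, the two models share all interactions among $z_1,\dots,z_r$. Only those with $z_0$ change, and each of these is spread over $r$ edges. Second, the blocks are expanders, so each remaining deformation is on average only $O(\eps\phi^{1/2})$. Third, we use the decomposition $W^{-1}=(W^{-1}-\phi I)+\phi I$ that underlies the over-parametrization of \citet{she}. Every cell contains independent noise of variance of order $\phi$, which can absorb such a deformation except with probability $O(\eps)$.

\section{Statistical Analysis}\label{sec:theory}

We now give estimators that attain these powers of $\phi$. They are sparse versions of projection estimators of scatter \citep{maronna,chen}. Let $\mathcal A$ be the set of nonzero vectors with at most $2d+1$ nonzero entries. For $a\in\mathcal A$, let $\hat\sigma(a)$ be the sample median of the $|a^Ty^{(i)}|$, divided by the median of $|\cN(0,1)|$. Define
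\[
\Delta(W)=\sup_{a\in\mathcal A}\Big|\log\frac{a^TW^{-1}a}{\hat\sigma^2(a)}\Big| .
\]
Let $\hat W^{\rm md}$ minimize $\Delta$, to within $1/n$, over the positive definite matrices of degree at most $d$. This estimator uses neither $\eps$ nor $\phi$.

\begin{theorem}\label{th:upper}
Let $m\ge2$, $d\ge1$ and $\alpha>0$, and assume that
\[
\delta:=d\eps+\{(d+\alpha)(\log m)/n\}^{1/2}\le c .
\]
Let $W^*\succ0$ have degree at most $d$, put $\Sigma^*=W^{*-1}$, and let $F\in\cP_\eps(W^*)$. With probability at least $1-m^{-\alpha}$,
\begin{equation}\label{eq:vif}
\Ds(\hat W^{\rm md},W^*)\le C\delta^2\sum_{k=1}^m(W^*_{kk}\Sigma^*_{kk})^{1/2}.
\end{equation}
If $W^*\in\cW_d(\phi)$, the right-hand side is at most $Cm\delta^2\phi^{-1/2}$. In that case an estimator $\hat W^{\rm ctr}$, which uses $\delta$ and $\phi$, satisfies on the same event
\begin{equation}\label{eq:center}
\Ds(\hat W^{\rm ctr},W^*)\le Cm\min\{\delta^2\phi^{-1/2},\ \delta\phi^{-1/4}\}.
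\end{equation}
\end{theorem}

The product $W^*_{kk}\Sigma^*_{kk}$ is the variance inflation factor of the $k$th variable. For bounded degrees, \eqref{eq:vif} has the form of the iGGL bound, with $K^2$ replaced by the average square root of these factors. It needs no regularity condition and has no trace term. The second estimator is the center, in $\Ds$, of the set of models compatible with the data. It need not be sparse.

\begin{corollary}\label{cor}
Let $d\ge3$, $0<d\eps\le c$, $\phi\le c\eps^2$ and $m\ge C\eps^{-2}$. Then
\begin{align}
\frac{c\,\eps^2\phi^{-1/2}}{\log(1/\eps)}
&\le\inf_{\hat W\ \mathrm{consistent}}\Bias(\hat W;\eps)\le Cd^2\eps^2\phi^{-1/2},\label{eq:cons}\\
\frac{c\,\eps^2\phi^{-1/4}}{\{\log(1/\eps)\}^{1/2}}
&\le\inf_{\hat W}\Bias(\hat W;\eps)\le Cd\,\eps\,\phi^{-1/4}.\label{eq:all}
\end{align}
\end{corollary}

Since $J^*\le4m$ when $d=3$, a guarantee $\Ds\le K^2\eps^2J^*$ over $\cW_3(\phi)$ requires, up to logarithms in $\eps$, that $K^2\gtrsim\phi^{-1/4}$ for any estimator and $K^2\gtrsim\phi^{-1/2}$ for a consistent one. No choice of marginal losses, penalty or initialization avoids this. The gap between \eqref{eq:cons} and \eqref{eq:all} also rules out adaptation to the contamination level: as $\phi\to0$, an estimator that is optimal at $\eps=0$ is suboptimal by the order $\phi^{-1/4}$ at any fixed small $\eps>0$.

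\section{Conclusion}\label{sec:conc}

For graphs of bounded degree in the range of Corollary~\ref{cor}, we determined the powers of $\phi$ that adversarial cellwise contamination forces on the Bregman error. For consistent estimators the dependence on $\eps$ is also sharp, up to one logarithm. We have not closed the gap between $\eps^2$ and $\eps$ in \eqref{eq:all}, and we make no claim that our estimators can be computed efficiently. Theorem~\ref{th:lower} uses coordinated cell positions and two models with the same graph, so it does not conflict with the graph recovery rates reported by \citet{she}.

\appendix

\section{Proof of Theorem \ref{th:existing}}

We use the following bound on the total variation distance \citep{dmr}: if $\Sigma$ and $\Sigma+E$ are positive definite, then
\begin{equation}\label{eq:tv}
\mathrm{TV}\{\cN(0,\Sigma),\cN(0,\Sigma+E)\}\le\tfrac32\|\Sigma^{-1/2}E\Sigma^{-1/2}\|_F .
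\end{equation}

\begin{lemma}\label{lem:two}
Suppose $(f_1^Tx,\dots,f_N^Tx)$ has covariance $I$ under $P_{W_0}$ and $\mu I$ under $P_{W_1}$. Then for every $\hat W\succ0$,
\[
\{1+\Ds(\hat W,W_0)/N\}\{1+\Ds(\hat W,W_1)/N\}\ge\mu/4 .
\]
\end{lemma}

\begin{proof}
The function $h(s)=(s+1/s)/2-1$ is nonnegative and convex, and $\Ds(\hat W,W)=\Tr h(W^{1/2}\hat W^{-1}W^{1/2})$. Put $s_j=f_j^T\hat W^{-1}f_j$, and let $\bar s$ be their mean. The vectors $W_0^{-1/2}f_j$ are orthonormal, so Jensen's inequality gives $\Ds(\hat W,W_0)\ge\sum_jh(s_j)\ge Nh(\bar s)$. Likewise, $\Ds(\hat W,W_1)\ge Nh(\bar s/\mu)$. The two factors are therefore at least $\bar s/2$ and $\mu/(2\bar s)$.
\end{proof}

\emph{Part (i).} A fixed point minimizes $\Tr\{SW\}-\log\det W+\lambda\|W\|_1$ for some $S\succeq0$. Comparing $\hat W$ with $t\hat W$ as $t\uparrow1$ gives $\Tr\{S\hat W\}+\lambda\|\hat W\|_1\le m$, and hence $\Tr\hat W\le m/\lambda$. The matrix $W^\circ$ has $m/2$ orthonormal eigenvectors $v_j$ with eigenvalue $1/\phi$. The claim follows from
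\[
\Tr\{W^\circ\hat W^{-1}\}\ge\frac1\phi\sum_j\frac1{v_j^T\hat Wv_j}
\ge\frac{(m/2)^2}{\phi\Tr\hat W}\ge\frac{m\lambda}{4\phi}.
\]

\emph{Part (ii).} On $\mathbb R^3$, let $P_i=\cN(0,I-(1-t_i)\one\one^T/3)$ with $t_0=\phi$ and $t_1=c_1\eps$. Here $c_1$ is a small constant, and we may assume $t_1\ge16\phi$. All bivariate covariance matrices have eigenvalues at least $1/3$. By \eqref{eq:tv}, the univariate and bivariate margins $\gamma_j$ and $\gamma_{jk}$ of $\gamma=P_1-P_0$ have variation norm at most $Ct_1$. Fix a probability measure $\nu$ on $\mathbb R$ and set
\[
\tau=\sum_{j<k}\gamma_{jk}\otimes\nu-\sum_j\gamma_j\otimes\nu\otimes\nu,
\]
with $\nu$ placed in the remaining coordinates. Then $\tau$ has the same bivariate margins as $\gamma$. Its positive and negative parts have a common mass $\eta\le Ct_1\le\eps$.

The laws $F_0=(P_0+\tau^+)/(1+\eta)$ and $F_1=(P_1+\tau^-)/(1+\eta)$ thus have equal bivariate margins, and $\mathrm{TV}(F_i,P_i)\le\eps$. Take $N=\lfloor m/3\rfloor$ independent copies and add independent standard normal coordinates. This gives contaminated versions of two models in $\cW_2(\phi)$, under which a pairwise estimator has the same limit. By Lemma~\ref{lem:two} with $\mu=t_1/\phi\ge16$, one of the two errors of that limit is at least $N(\sqrt\mu/2-1)\ge N\sqrt\mu/4$.

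\section{Proof of Theorem \ref{th:lower}}

We first show that the sum of a Gaussian vector can be shifted by altering few coordinates. The dyadic scheme is borrowed from \citet{kmt}. Let $\nu_s=\cN(s\one/r,\ I-\one\one^T/r)$ be the law of a standard normal vector in $\mathbb R^r$ given that its sum is $s$.

\begin{lemma}\label{lem:slice}
Let $r$ be a power of two. For all real $s$ and $t$ there is a coupling of $z\sim\nu_s$ and $z'\sim\nu_{s+t}$ with
\[
\EP(z_i\ne z_i')+\EE|z_i-z_i'|\le C(1+|t|)^5/r,\qquad 1\le i\le r.
\]
\end{lemma}

\begin{proof}
We may assume $t>0$. Define the cost $\sum_i(1\{z_i\ne z'_i\}+|z_i-z_i'|)$. We construct recursively a coupling whose expected cost is at most a number $e(r)$ that does not depend on $s$. Clearly we can take $e(1)=1+t$.

For $r\ge2$, the sums over the first half of the coordinates must satisfy $X\sim\cN(s/2,r/4)$ and $X'\sim\cN((s+t)/2,r/4)$. The $j$th Fourier coefficient of either law modulo $t$ has modulus $\exp\{-\pi^2j^2r/(2t^2)\}$. The two residues can therefore be coupled to agree except with probability
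\[
\beta\le\sum_{j\ne0}\exp\{-\pi^2j^2r/(2t^2)\}\le C(t^2/r)^4 .
\]

Suppose both residues equal $a$. The conditional laws of $X$, $X'$ and $X+t$ live on $a+t\mathbb Z$. Their weights are proportional to normal densities with a common variance and increasing means, so they increase in likelihood ratio order. The quantile coupling then gives $X\le X'\le X+t$, and so $X'-X\in\{0,t\}$. Given the half sums, the two halves of each vector are independent and have laws of the same type in dimension $r/2$. In one half the sums agree, and we make the vectors equal there. In the other half they differ by $t$, and we recurse.

If the residues differ, we complete each vector from its conditional law. Under any coupling the cost has $L^2$ norm at most $r(3+t)$. By the Cauchy--Schwarz inequality, the expected cost is at most
\[
e(r/2)+r(3+t)\sqrt\beta\le e(r/2)+Ct^4(3+t)/r=:e(r).
\]
Summing over powers of two gives $e(r)\le C(1+t)^5$. Finally, apply one uniformly random permutation to both vectors.
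\end{proof}

Fix a power of two $r\ge4$ and a number $\kappa$ with $\sqrt\kappa\ge C_1r$, where $C_1$ is a large absolute constant. The constants in Steps 1--4 do not depend on $C_1$. Put
\[
T=\sqrt\kappa/\log r,\qquad\text{so that}\qquad T\ge8,\qquad T/\kappa\le1/(C_1r\log r).
\]

\paragraph*{Step 1: the graph.}
For every $q\ge1$ there is a $3$-regular graph with between $q$ and $Cq$ vertices and Laplacian spectral gap at least $c$ \citep[see][]{hoory}. Subdivide each edge once to obtain a graph $H_q$. It has at most $Cq$ vertices, of which at least $q$ have degree two. Its gap is still bounded below: restricting a function to the original vertices at most doubles its Dirichlet energy, and every new vertex is adjacent to an original one.

Take a copy $\cB_0$ of $H_{r^2}$ and copies $\cB_1,\dots,\cB_r$ of $H_{2r}$. Add one edge between $\cB_i$ and $\cB_j$ for $1\le i<j\le r$, and $r$ edges between $\cB_0$ and each other block. Use distinct degree-two vertices as endpoints. The resulting graph has maximum degree three and $p\le Cr^2$ vertices.

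Let $L$ be the Laplacian of the disjoint union of the blocks, without the added edges. Let $\Phi\in\mathbb R^{p\times(r+1)}$ have the block indicators as columns, and let $\Pi$ be the orthogonal projection onto its range. Then $c(I-\Pi)\preceq L\preceq6(I-\Pi)$. As $e^{-tL}$ and $\Pi$ are stochastic matrices, the pseudoinverse of $L$ satisfies
\[
\|L^+\|_\infty\le\int_0^\infty\|e^{-tL}-\Pi\|_\infty\,dt
\le\int_0^\infty\min\{2,\sqrt p\,e^{-ct}\}\,dt\le C\log r .
\]

\paragraph*{Step 2: the first precision matrix.}
We want the vector of block means to have precision matrix exactly
\[
V=I+Tuu^T,\qquad u=(-1,1,\dots,1)^T\in\mathbb R^{r+1}.
\]
Let $U$ be symmetric with $\|U-V\|_{\max}\le T$, so that $\|U\|_{\max}\le3T$. Define the symmetric $p\times p$ matrix $A=A(U)$ as follows. Its diagonal entries on $\cB_i$ are $U_{ii}/|\cB_i|$. For $i,j\ge1$, its entry on the edge between $\cB_i$ and $\cB_j$ is $U_{ij}$. Its entry on each edge between $\cB_0$ and $\cB_i$ is $U_{0i}/r$. All other entries vanish. Then
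\[
\Phi^TA\Phi=U,\qquad \|A\|_2\le\|A\|_\infty\le6T,
\]
and every column of $A\Phi$ has squared length at most $CrT^2$.

The compression of $L+A/\kappa$ to the range of $I-\Pi$ has eigenvalues in $[c,7]$. Let $G$ be its inverse, extended by zero. The series $G=\sum_{j\ge0}(-L^+A/\kappa)^jL^+$ converges geometrically in $\|\cdot\|_\infty$, and we obtain
\begin{equation}\label{eq:G}
(I-\Pi)/7\preceq G\preceq CI,\qquad\|G\|_\infty\le C\log r .
\end{equation}
Consequently $E(U)=\kappa^{-1}\Phi^TAGA\Phi$ satisfies $\|E(U)\|_{\max}\le CrT^2/\kappa\le T$. The continuous map $U\mapsto V+E(U)$ thus sends the box $\|U-V\|_{\max}\le T$ into itself. By Brouwer's theorem we can fix $U$ with $U-E(U)=V$.

Set $W=\kappa L+A$. Write $x=\Phi z+\zeta$, where $z$ is the vector of block means and $\Pi\zeta=0$. Then
\[
x^TWx=z^TUz+2\zeta^TA\Phi z+\kappa\,\zeta^T(L+A/\kappa)\zeta .
\]
Completing the square in $\zeta$ leaves $z^TVz$. Hence $W\succ0$, $z\sim P_V$ when $x\sim P_W$, and
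\begin{equation}\label{eq:cov}
W^{-1}=\Psi V^{-1}\Psi^T+G/\kappa,\qquad\Psi=\Phi-\kappa^{-1}GA\Phi .
\end{equation}
By \eqref{eq:G},
\begin{equation}\label{eq:psi}
\|\Psi-\Phi\|_\infty\le CT(\log r)/\kappa=C/\sqrt\kappa\le1 .
\end{equation}
Since $V\succeq I$ and $\|\Psi\|_\infty\le2$, the diagonal entries of $W^{-1}$ are at most $5$. Also $W\preceq7\kappa I$.

\paragraph*{Step 3: the reflection.}
Let $Q$ change the sign of the coordinates in $\cB_0$. It commutes with $L$ and $\Pi$. Put $A'=QAQ$, $G'=QGQ$ and $W'=QWQ=\kappa L+A'$. Then \eqref{eq:G}--\eqref{eq:psi} hold for the primed matrices, with $V'=I+T\one\one^T$ and $\Psi'=\Phi-\kappa^{-1}G'A'\Phi$.

The difference $A-A'$ is supported on the $r^2$ disjoint edges leaving $\cB_0$. Thus $\|A-A'\|_\infty\le6T/r$ and $\|A-A'\|_F\le9T$. The resolvent identity gives
\[
G-G'=-\kappa^{-1}G(A-A')G',\qquad\Psi-\Psi'=-\kappa^{-1}G(A-A')\Psi',
\]
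and therefore
\begin{equation}\label{eq:diff}
\|G-G'\|_F\le CT/\kappa,\qquad\|\Psi-\Psi'\|_\infty\le C/(r\sqrt\kappa).
\end{equation}

The two models are far apart. The sum of the block means has variance $\one^TV'^{-1}\one\le1/T$ under $P_{W'}$, whereas under $P_W$ its variance is
\[
\one^TV^{-1}\one=r+1-\frac{T(r-1)^2}{1+T(r+1)}\ge\frac{4r}{r+1}\ge2 .
\]
The ratio $\mu$ of these variances is at least $2T$.

\paragraph*{Step 4: the coupling.}
Let $\Gamma=G+\Pi\succeq I/7$. Consider
\[
\tilde x=\Psi z+\xi,\qquad\tilde x'=\Psi'z'+\xi',
\]
where $z\sim P_V$, $z'\sim P_{V'}$, and each of $\xi,\xi'$ is $\cN(0,\Gamma/\kappa)$ and independent of $(z,z')$. By \eqref{eq:cov}, the covariance matrices of $\tilde x$ and $\tilde x'$ are
\[
W^{-1}+\Pi/\kappa\qquad\text{and}\qquad W'^{-1}+(\Pi+G-G')/\kappa .
\]
We have $\|W^{1/2}\Pi W^{1/2}\|_F\le\Tr\{\Pi W\}=\sum_iU_{ii}/|\cB_i|\le6T$, and the same bound holds for $W'$. By \eqref{eq:tv}, \eqref{eq:diff} and $W'\preceq7\kappa I$, the laws of $\tilde x$ and $\tilde x'$ are within total variation $CT/\kappa\le C/r$ of $P_W$ and $P_{W'}$, respectively. It remains to couple $\tilde x$ with $\tilde x'$.

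Let $s=z_1+\dots+z_r$. The densities of $P_V$ and $P_{V'}$ are proportional to $\exp\{-\|z\|_2^2/2-T(s\mp z_0)^2/2\}$. Under either law, $(z_1,\dots,z_r)\sim\nu_s$ given $(z_0,s)$. Moreover, the law of $(z_0,s)$ under $P_{V'}$ is that of $(z_0,-s)$ under $P_V$. We therefore set $z_0'=z_0$ and apply Lemma~\ref{lem:slice} conditionally, with $t=-2s$. Under $P_V$ we have $\Var z_0\le1$ and $\Var(s-z_0)\le1/T$, so $s$ is a centered normal variable with variance at most $4$. It follows that
\begin{equation}\label{eq:z}
\EP(z_i\ne z_i')+\EE|z_i-z_i'|\le C/r,\qquad0\le i\le r .
\end{equation}

Now write $\Psi z-\Psi'z'=\Phi(z-z')+b$, where
\[
b=(\Psi-\Phi)(z-z')+(\Psi-\Psi')z' .
\]
By \eqref{eq:psi}, \eqref{eq:diff}, \eqref{eq:z} and $\EE|z'_i|\le1$, we have $\EE|b_k|\le C/(r\sqrt\kappa)$ for every $k$.

Given $(z,z')$, draw independently over $k$ a pair $(g_k,g_k')$ with standard normal margins, such that $g_k'=g_k+\sqrt{7\kappa}\,b_k$ except with probability at most $\sqrt{7\kappa}\,|b_k|$. A maximal coupling of two shifted normal laws does this. Let $\xi_0\sim\cN(0,(\Gamma-I/7)/\kappa)$ be independent of everything else, and set
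\[
\xi=\xi_0+g/\sqrt{7\kappa},\qquad\xi'=\xi_0+g'/\sqrt{7\kappa}.
\]
Each of these has law $\cN(0,\Gamma/\kappa)$ given $(z,z')$, as required. For $k\in\cB_i$, we have $\tilde x_k=\tilde x_k'$ whenever $z_i=z_i'$ and the $k$th normal coupling succeeds. Hence $\EP(\tilde x_k\ne\tilde x'_k)\le C/r$. Gluing this coupling to the two total variation couplings yields $x\sim P_W$ and $x'\sim P_{W'}$ with
\[
\max_k\EP(x_k\ne x_k')\le C_2/r
\]
for an absolute constant $C_2$.

\paragraph*{Step 5: choice of parameters.}
Let $r$ be the smallest power of two that is at least $\max\{4,C_2/\eps\}$, and let $\kappa=1/(35\phi)$. The assumptions on $\phi$ and $m$ ensure that $\sqrt\kappa\ge C_1r$, $m\ge p$ and $N:=\lfloor m/p\rfloor\ge c\eps^2m$. Let $W_1$ be the direct sum of $N$ copies of $5W$ and an identity matrix of size $m-Np$. Define $W_0$ in the same way from $5W'$.

Both matrices lie in $\cW_3(\phi)$, and independent rescaled copies of the coupling show that $P_{W_0}\in\cP_\eps(W_1)$. Apply Lemma~\ref{lem:two} to the normalized sums of the block means, one sum per copy. The product in \eqref{eq:product} is at least $\mu/4\ge T/2$. Since $T\ge8$ and $\log r\le C\log(1/\eps)$, the theorem follows.

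\section{Proofs of Theorem \ref{th:upper} and Corollary \ref{cor}}

\begin{lemma}\label{lem:local}
Let $W_i=\Sigma_i^{-1}\succ0$, $i=1,2$, have degree at most $d$. Suppose that $|\log(a^T\Sigma_2a/a^T\Sigma_1a)|\le\eta$ for all $a\in\mathcal A$. Then
\[
\Ds(W_1,W_2)\le(\cosh\eta-1)\sum_k\{(W_1)_{kk}(\Sigma_1)_{kk}\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix $k$. Let $M_i$ be the principal submatrix of $\Sigma_i$ on $k$ and its neighbors in either graph, a set of at most $2d+1$ indices. The $k$th column of $W_i$ is supported on this set, where it equals $M_i^{-1}e_k$. Write $M_2=M_1^{1/2}RM_1^{1/2}$, so that the eigenvalues of $R$ lie in $[e^{-\eta},e^\eta]$. The contribution of the $k$th column to $2\Ds(W_1,W_2)=\langle W_2-W_1,\Sigma_1-\Sigma_2\rangle$ is
\begin{align*}
e_k^T(M_2^{-1}-M_1^{-1})(M_1-M_2)e_k
&=e_k^TM_1^{-1/2}(R+R^{-1}-2I)M_1^{1/2}e_k\\
&\le2(\cosh\eta-1)\{(W_1)_{kk}(\Sigma_1)_{kk}\}^{1/2}.
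\end{align*}
Summing over $k$ proves the lemma.
\end{proof}

For a fixed support of size at most $2d+1$, the sets $\{y:|a^Ty|\le t\}$ form a class of VC dimension at most $Cd$. Empirical and true probabilities over such a class differ by at most $C(d/n)^{1/2}+(v/n)^{1/2}$, except with probability $e^{-2v}$ \citep{devroye}. Take $v=(d+1+\alpha)\log m$ and a union bound over at most $m^{2d+1}$ supports. Also, $\EP(a^Ty\ne a^Tx)\le(2d+1)\eps$ for $a\in\mathcal A$.

Thus, with probability at least $1-m^{-\alpha}$, the empirical distribution function of $|a^Ty|$ is uniformly within $C\delta$ of the distribution function of $|\cN(0,a^T\Sigma^*a)|$, for all $a\in\mathcal A$ at once. The half-normal density is positive at its median, so for $\delta\le c$ this event implies $\Delta(W^*)\le C_3\delta$ for an absolute constant $C_3$. Then $\Delta(\hat W^{\rm md})\le C_3\delta+1/n$, and Lemma~\ref{lem:local} with $\eta=2C_3\delta+1/n\le C\delta$ gives \eqref{eq:vif}.

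For \eqref{eq:center}, let $\mathcal C=\{W\in\cW_d(\phi):\Delta(W)\le C_3\delta\}$. This set is compact, and on the same event it contains $W^*$. Let $\hat W^{\rm ctr}$ minimize $\max_{W\in\mathcal C}\Ds(\hat W,W)$ over all $\hat W\succ0$, with $\hat W^{\rm ctr}=I$ if $\mathcal C$ is empty. By Lemma~\ref{lem:local}, any two members of $\mathcal C$ are at divergence at most $m\omega$, where $\omega=C\delta^2\phi^{-1/2}$.

Let $\pi$ be a probability measure on $\mathcal C$, and let $\bar W$ and $\bar\Sigma$ be the means of $W$ and $W^{-1}$ under $\pi$. Then
\[
\Tr\{\bar W\bar\Sigma\}=m+\iint\Ds(W,W')\,d\pi(W)\,d\pi(W')\le m(1+\omega).
\]
With $t=(1+\omega)^{-1/2}$ we obtain
\[
\int\Ds(t\bar W,W)\,d\pi(W)=\frac t2\Tr\{\bar W\bar\Sigma\}+\frac m{2t}-m
\le m(\sqrt{1+\omega}-1).
\]
The averaged divergence is convex and continuous in its first argument, and affine and continuous in $\pi$, which ranges over a compact convex set. The minimax theorem of \citet{sion} therefore gives
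\[
\max_{W\in\mathcal C}\Ds(\hat W^{\rm ctr},W)\le m(\sqrt{1+\omega}-1)\le m\min\{\omega,\sqrt\omega\},
\]
which proves \eqref{eq:center}.

For the upper bounds in Corollary~\ref{cor}, take $\alpha=\sqrt n$ and let $n\to\infty$. The case $\eps=0$ of \eqref{eq:vif} shows that $\hat W^{\rm md}$ is consistent.

For the lower bounds, sample from $F=P_{W_0}$, which belongs to both $\cP_0(W_0)$ and $\cP_\eps(W_1)$. Let $\Lambda\ge4$ denote the right-hand side of \eqref{eq:product}. For a consistent estimator the first factor tends to one in probability, so its bias is at least $(N/m)(\Lambda-1)$. For an arbitrary estimator the larger factor is at least $\sqrt\Lambda$, so its bias is at least $(N/m)(\sqrt\Lambda-1)$. Since $N\ge c\eps^2m$, both bounds follow.

\end{document}
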